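\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb C}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbf E}
\newcommand{\Or}{\mathsf O}
\newcommand{\Num}{\mathcal N}
\newcommand{\IZ}{\mathbf{Inf}_{\mathsf Z}}
\newcommand{\IX}{\mathbf{Inf}_{\mathsf X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{Certification without preparation:\\ a no-cloning theorem for almost all quantum states\\ relative to a classical oracle}
\author{Claude}
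\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that all but a $2^{-\Omega(n)}$ fraction of $n$-qubit states $\ket\psi$ have a classical oracle from which they can be certified but can be neither prepared nor cloned. Two classical queries and single-qubit measurements on one copy give a test with constant robustness. Yet every circuit of size $2^{cn}$ that queries the oracle in superposition turns $t\ge0$ copies of $\ket\psi$ into $t+1$ copies with fidelity at most $2^{-cn}$. Here $c>0$ is a small universal constant, and the circuit may depend on $\ket\psi$.

The oracle is the two-basis amplitude oracle of Coladangelo, Li, and Slote, unnormalized and with a random sign on each of exponentially many subcubes. Their uncertainty principle implies that certification survives these signs. The lower bound rests on a new uncertainty principle for the total influence of functions \emph{of the target state}. It yields an observable that counts copies, is almost nonnegative, and almost commutes with every query.
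\end{abstract}

\tableofcontents

\section{Introduction}

In \emph{state certification} one is given copies of a lab state $\rho$ and must decide whether it is close to a known pure target $\ket\psi$. Huang, Preskill, and Soleimanifar \cite{HPS25} showed that single-qubit measurements can do this for almost all targets, and Gupta, He, and O'Donnell \cite{GHO26} handled all targets using adaptivity. For typical targets the copy complexity is now well understood. Building on \cite{CLSW26}, Coladangelo, Li, and Slote \cite{CLS26} obtained constant robustness from a constant number of copies, as did Du et al.\ \cite{DLH26}. Cao and Bai \cite{CB26} then determined the copy complexity of product measurements for all fixed fidelity thresholds.

Less is known about the other resource these tests use. A typical target has no short description, so the tester consults a classical oracle. In \cite{HPS25,CLS26} the oracle returns amplitudes of $\ket\psi$, and anyone who can query it in superposition can prepare $\ket\psi$ in polynomial time. This agrees with the common intuition that recognizing a state is about as hard as making it. It also raises a question.

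\begin{quote}
\emph{Can classical data suffice to certify a typical state, without enabling anyone to produce it?}
\end{quote}

With a \emph{quantum} oracle, recognizing and producing are known to differ. Aaronson's complexity-theoretic no-cloning theorem \cite{Aar09,AC12} says that the reflection $\1-2\proj\psi$ does not help to clone a Haar-random $\ket\psi$. No-cloning theorems with classical oracles have relied on specially structured states, beginning with the subspace states of Aaronson and Christiano \cite{AC12}. We answer the question for almost every state, with a classical oracle and a single-qubit test.

\begin{theorem}[Certification without preparation]\label{thm:main}
There are universal constants $c>0$ and $C>1$ such that, for $n$ large enough and all but a $2^{-\Omega(n)}$ fraction of $n$-qubit states $\ket\psi$, some function $\Or:\{0,1\}^{n+1}\to\{0,1\}^{O(n)}$ has the following properties.
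\begin{itemize}
\item (Certification) Protocol~\ref{prot} makes two classical queries to $\Or$ and single-qubit measurements on one copy of $\rho$. With $F=\bra\psi\rho\ket\psi$,
\[
\frac{1-F}{C}-2^{-n}\;\le\;\Pr[\mathsf{reject}]\;\le\;1-F+2^{-n}.
\]
\item (Projection) For $2^{-n}\le\eps\le1/2$, a circuit of size $\poly(n)$ that does not depend on $\ket\psi$ implements the measurement $\{\proj\psi,\1-\proj\psi\}$ coherently, to error $\eps$, with $O(\log(1/\eps))$ quantum queries to $\Or$.
\item (No cloning) For every $t\ge0$, every circuit of size at most $2^{cn}$ with quantum queries to $\Or$ maps $\ket\psi^{\otimes t}$ to a state whose fidelity with $\ket\psi^{\otimes(t+1)}$ is at most $2^{-cn}$. The circuit may depend on $\ket\psi$ and $\Or$.
\end{itemize}
\end{theorem}

Circuits are over a fixed finite universal gate set, and size counts both gates and wires. The case $t=0$ says that $\ket\psi$ has exponential circuit complexity relative to an oracle that makes its projector easy. The separation is unconditional, but it is relative to the oracle, whose table is exponentially long. We do not optimize $c$.

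In cryptographic terms, the copies of a typical state are \emph{quantum coins} \cite{MS10} that can be verified publicly from a classical oracle. A verifier with a quantum computer can check a coin and keep it. A verifier with only single-qubit detectors can check it destructively, with constant soundness.

The first two items follow quickly from \cite{CLS26}. The main contribution is the third, together with its method: an approximate conservation law for the number of copies.

\begin{figure}[ht]
\centering\small
\begin{tabular}{lllll}
\emph{Reference}&\emph{Oracle}&\emph{States}&\emph{Single-qubit test}&\emph{Cloning, given the oracle}\\\hline
\cite{Aar09}&quantum&Haar-random&no&hard from many copies\\
\cite{AC12}&classical&subspace states&yes&hard from one copy\\
\cite{CLS26}&classical&almost all&yes&easy from no copies\\
This work&classical&almost all&yes&hard from many copies
\end{tabular}
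\caption{Oracles that recognize a state. A subspace state has a small circuit, which can be learned from $O(n)$ copies.}
\end{figure}

\paragraph{Related work.}
Aaronson and Kuperberg \cite{AK07} showed that short classical advice does not help to find a Haar-random state from its reflection. Bostanci, Haferkamp, Nirkhe, and Zhandry \cite{BHNZ25} separated $\mathsf{QMA}$ from $\mathsf{QCMA}$ with a classical oracle. This gives verifiable states without small circuits, and those states are supported on a sparse set. Security against many identical copies is known for structured states under cryptographic assumptions \cite{AG25,CGK25}. One could try to transport structured examples to typical states using the recent constant-error unitary synthesis theorem \cite{Ope26}, but the test would then have to run an entangling circuit on the lab state.

Our proof borrows several ideas. Viewing a purified oracle as a system of bosons, which queries affect in pairs, comes from \cite{BHNZ25}. We also use Zhandry's compressed oracles \cite{Zha19}, the polynomial method \cite{BBC01}, and the treatment of advice by conditioning on many successful runs \cite{CGLQ20,GLLZ21}.

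\section{Technical Overview}

\subsection{Access model}

Fix $r\le n$, and put $N=2^n$ and $R=2^r$. The \emph{prefix} of $x\in\{0,1\}^n$ consists of its first $r$ bits. Let $f:\{0,1\}^n\to\C$ have independent standard Gaussian real and imaginary parts, so that $\ket\psi=f/\|f\|_2$ is Haar-random. Write $\widehat f=H^{\otimes n}f$.

\begin{definition}[Masked oracle]
Let $\alpha,\beta\in\{\pm1\}^R$ be independent uniform signs. For $x$ with prefix $z$, set
\[
\Or(\mathsf Z,x)=\alpha_z\,f(x),\qquad \Or(\mathsf X,x)=\beta_z\,\widehat f(x).
\]
Let $u_1,\dots,u_{4N}$ be the real and imaginary parts of these values. A \emph{quantum query} is an operator $\sum_i\proj i\otimes U_i(u_i)$, where the $U_i$ are measurable unitary-valued functions chosen by the algorithm.
\end{definition}

A query may therefore read an entry to any precision. The function in Theorem~\ref{thm:main} is a rounding of the masked oracle with $r=\Theta(n)$. Our lower bound holds for a wide range of $r$, and it places no limit on the computation between queries.

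\begin{theorem}[No cloning from a masked oracle]\label{thm:query}
There is a universal $c_1>0$ such that the following holds for $n$ large enough. Let $r\le n$, put $\Lambda=2^{c_1r}$, and suppose $\Lambda\ge n$. Fix an algorithm that receives $t\le\Lambda$ copies of $\ket\psi$ and makes $T\le\Lambda$ quantum queries. Let $F$ be the fidelity of its output with $\ket\psi^{\otimes(t+1)}$. Then
\[
\Pr_{f,\alpha,\beta}\big[F\ge1/\Lambda\big]\le2^{-\Lambda}.
\]
\end{theorem}

The failure probability is small enough for a union bound over circuits.

\subsection{The test}

We run the test of \cite{CLS26}, but never hold out a prefix qubit.

\begin{protocol}[Certification from a masked oracle]\label{prot}
The input is one copy of $\rho$ and classical access to $\Or$.
\begin{enumerate}
\item Pick $\mathsf B\in\{\mathsf Z,\mathsf X\}$ and $j\in\{r+1,\dots,n\}$ uniformly. If $\mathsf B=\mathsf X$, apply $H$ to every qubit.
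\item Measure every qubit except $j$ in the standard basis. Let $x^0,x^1$ be the two completions of the outcome.
\item Measure qubit $j$ in a basis containing the direction $\Or(\mathsf B,x^0)\ket0+\Or(\mathsf B,x^1)\ket1$. Accept if that direction is observed.
\end{enumerate}
\end{protocol}

The strings $x^0$ and $x^1$ share a prefix, so the mask has no effect on Step 3. In one basis this test would be unsound, since deleting $r$ directions cuts the hypercube into $R$ components. In two bases, \cite{CLS26} show that every state orthogonal to the target has total weighted influence $\Omega(n)$. Each direction contributes $O(1)$, so a constant fraction of the directions can be deleted.

\subsection{An uncertainty principle for functions of the target}\label{sec:up}

The state of an algorithm is a vector-valued function $\Phi(f,\alpha,\beta)$. We measure its sensitivity in three ways.

Let $\sigma_z$ be the operator on such functions that negates $\alpha_z$ together with the values of $f$ on prefix $z$. Let $\tau_z$ negate $\beta_z$ together with the values of $\widehat f$ on prefix $z$. Both substitutions preserve the distribution. The first fixes the table $\Or(\mathsf Z,\cdot)$, and the second fixes $\Or(\mathsf X,\cdot)$. Their total influence operators are
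\[
\IZ=\sum_z\frac{\1-\sigma_z}2,\qquad\IX=\sum_z\frac{\1-\tau_z}2 .
\]
The third measure is the Gaussian total influence $\Num$, which multiplies the part of $\Phi$ of Hermite degree $m$ by $m$.

At low degree, $\IZ+\IX$ almost dominates $\Num$. The obstruction comes from quadratic factors such as $\|f\|_2^2$, which are invariant under both families of flips. These are counted by an operator $D$ defined in Section~\ref{sec:fock}. Let $\Pi_p$ project onto polynomials of total degree at most $p$ in $(\Re f,\Im f,\alpha,\beta)$. Put
\[
G=\IZ+\IX-\Num+4D,\qquad\eta(p)=C_0\,p^{C_0}/\sqrt R,
\]
where $C_0$ is a large universal constant.

\begin{theorem}[Uncertainty principle]\label{thm:up}
For every $p\ge1$, we have $G\succeq-\eta(p)$ on the range of $\Pi_p$.
\end{theorem}

\subsection{Proof ideas}

The oracles of two typical targets differ almost everywhere, so the usual hybrid arguments for sparse oracles do not apply. We show instead that $G$ counts the copies an algorithm holds.

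A $\mathsf Z$-query commutes exactly with $\IZ$. The entry it reads is spread over all prefixes of $\widehat f$, so it changes $\IX$ and $\Num$ by almost the same amount. It therefore almost commutes with $G$, and the same holds for an $\mathsf X$-query. A copy of $\ket\psi$ is spread out in \emph{both} bases. Receiving one raises all three influences by one, and so raises $G$ by one. Handing one back lowers $G$ by one. A cloner could be used repeatedly to hand back more copies than it received. This would drive $G$ far below zero, against Theorem~\ref{thm:up}.

Two further steps are needed. Exact queries can create arbitrarily high degree. We therefore add slight noise to the oracle, and remove it at the end by polynomial extrapolation. We must also exclude cloners that work only on a very rare set of oracles. Conditioning on many successful runs moves us into that set while keeping the degree, and hence $G$, polynomially bounded. Further runs then exhaust this bound.

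\subsection{Outlook}

\begin{enumerate}
\item \emph{The exponent.} For $r$ up to a small multiple of $n$, preparation is possible with $2^{r/2}\poly(n)$ queries (Remark~\ref{rem:upper}). Is the exponent $1/2$ optimal?
\item \emph{Succinct oracles.} Is there a version in which the masked oracle has a small circuit? It would be a natural candidate to obfuscate.
\item \emph{Decision problems.} Our theorem makes the witness of one particular verifier unclonable. It does not give a classical oracle separating $\mathsf{QMA}$ from $\mathsf{ClonableQMA}$ (see \cite{CCHY26}), where every verifier must be considered.
\end{enumerate}

\section{Preliminaries and conventions}

\subsection{Notation}

Logarithms are to base two. The real and imaginary parts of $f$ form a standard Gaussian vector $g\in\mathbb R^{2N}=\mathbb R^R\otimes\mathbb R^{2N/R}$. We call the first factor the \emph{prefix register}. Since $H$ is real, each entry $u_i$ is one of the signs times $\langle v_i,g\rangle$, for a fixed real unit vector $v_i$. These vectors have two properties.
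\begin{itemize}
\item For a $\mathsf Z$-entry, the prefix register of $v_i$ is uniformly distributed when measured in the Hadamard basis. For an $\mathsf X$-entry, it is uniformly distributed in the standard basis.
\item For $i\ne j$, we have $|\langle v_i,v_j\rangle|\le N^{-1/2}$.
\end{itemize}

Put $\lambda=\|g\|_2/\sqrt{2N}$ and $\kappa=1+2|\lambda^2-1|\ge\lambda$. As $\lambda^2$ is an average of $N$ independent $\mathrm{Exp}(1)$ variables, $\E e^{\theta|\lambda^2-1|}\le2e^{\theta^2/N}$ for $0\le\theta\le N/2$. Hence
\begin{equation}\label{eq:norm}
\E\kappa^{2s}\le9\quad\text{for }s\le\sqrt N/4,\qquad\Pr\big[|\lambda^2-1|>N^{-1/4}\big]\le2e^{-\sqrt N/4}.
\end{equation}

\subsection{Basic facts about Gaussian space}\label{sec:fock}

We work with square-integrable functions of $(g,\alpha,\beta)$ taking values in a workspace, on which $G$ and $\Pi_p$ act trivially. The following facts are standard \cite{Jan97}.

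The functions of $g$ of Hermite degree $m$ form the symmetric subspace of $(\C^{2N})^{\otimes m}$. We call its tensor factors \emph{particles}. An orthogonal change of variables acts on each particle separately. Multiplication by $\langle v,g\rangle$ is $a^\dagger(v)+a(v)$, where
\begin{equation}\label{eq:create}
a^\dagger(v)\varphi=\sqrt{m+1}\;\Sym(v\otimes\varphi)
\end{equation}
and $\Sym$ is the projector onto symmetric tensors. If $\Phi$ is smooth and its derivatives grow polynomially, then
\begin{equation}\label{eq:grad}
\E\|\nabla^q\Phi\|^2=\big\langle\Phi,\ \Num(\Num-1)\cdots(\Num-q+1)\,\Phi\big\rangle .
\end{equation}

Expand the dependence on the signs in the characters $\prod_{z\in S}\alpha_z\prod_{z\in S'}\beta_z$. This splits the space into \emph{sectors} $(m,S,S')$, and $\Pi_p$ keeps the sectors with $m+|S|+|S'|\le p$. On a sector, our operators act as follows.
\begin{itemize}
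\item $\IZ$ is diagonal when all prefix registers are written in the standard basis. Call $z$ \emph{odd} if the number of particles with prefix $z$, plus $1_{z\in S}$, is odd. Then $\IZ$ is the number of odd $z$.
\item $\IX$ is described in the same way, with the Hadamard basis and $S'$.
\item We define $D=\sum_{j<k}E_{jk}$, where $E_{jk}$ projects the prefix registers of particles $j$ and $k$ onto $R^{-1/2}\sum_z\ket{z,z}$.
\end{itemize}
These descriptions make sense on the whole tensor power and commute with permutations of the particles. The operator $G$ preserves every sector, and $\|G\Pi_p\|\le2p+4\binom p2=2p^2$.

\section{Certifying from a masked oracle}\label{sec:cert}

For $j\in[n]$, let $M_{\mathsf B,j}$ be the acceptance projector of the following test: measure every qubit except $j$ in basis $\mathsf B$, and project qubit $j$ onto the conditional state of the target. Each $M_{\mathsf B,j}$ fixes $\ket\psi$. The main theorem of \cite{CLS26}, in operator form, is the following.

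\begin{fact}[\cite{CLS26}]\label{fact:cls}
There is a universal $c_0>0$ such that, with probability $1-2^{-\Omega(n)}$ over a Haar-random $\ket\psi$,
\[
\sum_{\mathsf B}\sum_{j=1}^n(\1-M_{\mathsf B,j})\succeq c_0n\,(\1-\proj\psi).
\]
\end{fact}

\begin{prop}\label{prop:cert}
Let $\gamma=c_0/4$ and $r\le\gamma n$, and suppose $\ket\psi$ satisfies Fact~\ref{fact:cls}. Then the rejection operator $\mathcal R$ of Protocol~\ref{prot} obeys
\[
\gamma(\1-\proj\psi)\preceq\mathcal R\preceq\1-\proj\psi .
\]
Moreover, $O(\log(1/\eps))$ quantum queries implement $\{\proj\psi,\1-\proj\psi\}$ coherently to error $\eps$.
\end{prop}

\begin{proof}
The operator $\mathcal R$ is the average of the $2(n-r)$ projectors $\1-M_{\mathsf B,j}$ with $j>r$. Every $\1-M_{\mathsf B,j}$ is at most $\1-\proj\psi$, which gives the upper bound. Deleting $2r$ terms from Fact~\ref{fact:cls} gives the lower bound, since $(c_0n-2r)/(2n)\ge\gamma$.

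For the second claim, prepare $(\mathsf B,j)$ in uniform superposition, compute the rejection bit into an ancilla, and undo the preparation of $(\mathsf B,j)$. The queried strings do not depend on the value of qubit $j$, so the answers can be uncomputed. This takes $O(1)$ queries, and the block in which all ancillas are zero is $\1-\mathcal R$.

Let $U$ repeat this $m$ times with fresh ancillas. Apply $U$, flip an output bit if all ancillas are zero, and apply $U^\dagger$. On $\ket\psi$ this flips the bit and does nothing else. On the orthogonal complement it is within $2(1-\gamma)^m$ of the identity.
\end{proof}

As in \cite{HPS25,CLS26}, the last measurement can be replaced by a random Pauli measurement and a classical shadow estimate. With the exact masked oracle, $O(\eps^{-2}\log(1/\delta))$ copies and nonadaptive Pauli measurements then distinguish infidelity at most $\gamma\eps/2$ from infidelity at least $\eps$, with confidence $1-\delta$.

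\begin{remark}[The cost of preparation]\label{rem:upper}
Typically $\max_x|f(x)|\le n$. Someone who knows $\alpha$ can then prepare $\ket\psi$ with $\poly(n)$ queries by rejection sampling \cite{Gro00}. Without the signs, the same method prepares the restriction of $\ket\psi$ to one prefix, which has overlap about $R^{-1/2}$ with $\ket\psi$. Amplitude amplification and Proposition~\ref{prop:cert} finish the job with $\sqrt R\,\poly(n)$ queries. So for $c_1^{-1}\log n\le r\le\gamma n$, preparation takes $2^{\Theta(r)}$ queries.
\end{remark}

\section{An observable that counts copies}

In this section a quantity is \emph{small} if it is $O(p^{O(1)}/\sqrt R)$, with universal constants. The constant $C_0$ is chosen last, so that $\eta(p)$ exceeds all the small quantities that occur.

\subsection{Proof of the uncertainty principle}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Fix a sector $(m,S,S')$ in the range of $\Pi_p$, and a particle $j$. For another particle $k$, let $A_k$ project onto the event that $j$ and $k$ have the same prefix in the standard basis. Let $A_0$ project onto the event that the prefix of $j$ lies in $S$. Define $B_k$ and $B_0$ in the same way using the Hadamard basis and $S'$.

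For $k\ne0$ we have $A_kB_k=B_kA_k=E_{jk}$, because the maximally entangled state is the only state whose two halves agree in both bases. In every other case,
\begin{equation}\label{eq:incoherent}
\|A_kB_l\|\le p/\sqrt R\qquad(k\ne l\ \text{ or }\ k=l=0).
\end{equation}
Indeed, $A_kB_l$ is block diagonal with respect to the standard prefix of particle $k$ and the Hadamard prefix of particle $l$, whenever these indices are nonzero. Each block has the norm of a submatrix of $H^{\otimes r}$ with at most $p$ rows and $p$ columns.

Let $J_j=\1-\prod_k(\1-A_k)$ and $J_j'=\1-\prod_k(\1-B_k)$. A particle for which none of the events $A_k$ occurs has an odd prefix that it shares with no other particle. Hence $\IZ\succeq\sum_j(\1-J_j)$, and similarly $\IX\succeq\sum_j(\1-J'_j)$. Expanding $(\1-J_j-J_j')^2\succeq0$ now gives
\begin{equation}\label{eq:cross}
\IZ+\IX-\Num\;\succeq\;\sum_j(\1-J_j-J_j')\;\succeq\;-\sum_j(J_jJ_j'+J_j'J_j).
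\end{equation}

Put $\bar A_k=\prod_{k'<k}(\1-A_{k'})$ and $\bar B_l=\prod_{l'<l}(\1-B_{l'})$. Then
\[
J_jJ_j'=\sum_{k,l}\bar A_k\,A_kB_l\,\bar B_l .
\]
By \eqref{eq:incoherent}, every term is small except the terms $\bar A_kE_{jk}\bar B_k$ with $k\ne0$. For $k'\ne k$, the operators $A_{k'}E_{jk}=A_{k'}B_kA_k$ and $E_{jk}B_{k'}=B_kA_kB_{k'}$ are small, again by \eqref{eq:incoherent}. So the factors of $\bar A_k$ and $\bar B_k$ can be removed one at a time at a small cost.

It follows that $J_jJ_j'=\sum_{k\ne j}E_{jk}$ up to a small error. The right side of \eqref{eq:cross} is therefore $-4D$ up to a small error.
\end{proof}

\subsection{Technical preparations}

Put $Y_{\mathsf Z}=\Num-\IZ$ and $Y_{\mathsf X}=\Num-\IX$, so that
\begin{equation}\label{eq:G}
G=\Num-Y_{\mathsf Z}-Y_{\mathsf X}+4D .
\end{equation}
We allow a new particle to be entangled with a new workspace register $\mathcal A$. For a unit vector $w\in\mathcal A\otimes\C^{2N}$, define $a^\dagger(w)$ by \eqref{eq:create}, symmetrizing only the particles.

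\begin{lem}[Adding a particle]\label{lem:add}
The norm $\|[D,a^\dagger(w)]\Pi_{p-1}\|$ is small for every unit vector $w$. If the prefix register of $w$ is uniformly distributed in basis $\mathsf B$, then $\|[Y_{\mathsf B},a^\dagger(w)]\Pi_{p-1}\|$ is also small.
\end{lem}

\begin{proof}
Let $Y$ be one of these operators, and $Y^{(m)}$ its action on $m$ particles. Distinct sectors are mapped to distinct sectors, so it suffices to consider a unit vector $\varphi$ in one sector. Since $Y^{(m+1)}$ commutes with $\Sym$,
\[
[Y,a^\dagger(w)]\varphi=\sqrt{m+1}\;\Sym\Big(\big(Y^{(m+1)}-\1\otimes Y^{(m)}\big)(w\otimes\varphi)\Big).
\]

For $Y=Y_{\mathsf B}$, the inner difference is twice the projector onto the event that the new prefix was already odd. At most $p$ prefixes are odd, and the new prefix is uniform and independent of them. The event has probability at most $p/R$.

For $Y=D$, the inner difference is a sum of $m$ projectors $E$, each pairing the new particle with an old one. If $\omega,\omega'$ are the reduced states of the two prefix registers, then $\|E(w\otimes\varphi)\|^2=\mathrm{tr}(\omega^{\mathsf T}\omega')/R\le1/R$.
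\end{proof}

A query applies an arbitrary function of one Gaussian variable. The next lemma passes from $a^\dagger$ to such functions. For a real unit vector $v$, we factor the space into functions of $\langle v,g\rangle$ and functions of the remaining variables. The first factor has the Hermite basis $\ket0,\ket1,\dots$.

\begin{lem}[Decoupling one variable]\label{lem:mode}
Let $Y$ be self-adjoint and preserve every sector. Suppose $\|[Y,a^\dagger(v)]\Pi_{p-1}\|\le\zeta$, and put $Y_j=\bra jY\ket j$. Then $\|(Y-\1\otimes Y_0)\Pi_p\|\le6p^2\zeta$.
\end{lem}

\begin{proof}
Write $a=a(v)$. Taking adjoints gives $\|[Y,a]\Pi_p\|\le\zeta$, and so $\|[a^\dagger a,Y]\Pi_p\|\le2\sqrt p\,\zeta$. Let $\ket j\otimes\varphi$ be a unit vector in the range of $\Pi_p$. We have
\[
(a^\dagger a-j)\,Y(\ket j\otimes\varphi)=[a^\dagger a,Y](\ket j\otimes\varphi).
\]
Since $a^\dagger a$ has integer spectrum, $Y(\ket j\otimes\varphi)$ is within $2\sqrt p\,\zeta$ of $\ket j\otimes Y_j\varphi$.

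Next, $\bra{i+1}[Y,a^\dagger]\ket i=\sqrt{i+1}\,(Y_{i+1}-Y_i)$. Using this for each $i<j$ gives $\|(Y_j-Y_0)\varphi\|\le p\zeta$. So $Y-\1\otimes Y_0$ has norm at most $3p\zeta$ on vectors with a given $j$. There are at most $p+1\le2p$ values of $j$.
\end{proof}

\subsection{Approximate conservation}

Let $P$ append an $n$-qubit register holding the vector $f/\sqrt{2N}=\lambda\ket\psi$. Thus $P$ supplies an unnormalized copy. Its adjoint $P^\dagger$ projects a designated register onto such a copy and removes the register.

\begin{definition}
A \emph{step} is one of the following operators.
\begin{itemize}
\item An isometry of the workspace that does not depend on $(g,\alpha,\beta)$.
\item A query $\sum_i\proj i\otimes V_i(u_i)$, with each $V_i$ unitary-valued.
\item A controlled reflection $\1-2\proj1\otimes PP^\dagger$.
\item $P$ or $P^\dagger$.
\end{itemize}
The \emph{charge} of $P$ is $+1$, that of $P^\dagger$ is $-1$, and that of every other step is $0$.
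\end{definition}

\begin{prop}\label{prop:cons}
Let $W$ be a step of charge $e$, and let $\widetilde W=\Pi_pW\Pi_p$. Then
\[
\|\Pi_pW\|\le1+\eta(p)\qquad\text{and}\qquad\|G\widetilde W-\widetilde W(G+e)\|\le\eta(p).
\]
\end{prop}

\begin{proof}
At each point $(g,\alpha,\beta)$, the norm of $W^\dagger$ is at most $\kappa$. With $a_j=a(e_j)$,
\[
\lambda^2-1=\frac1{2N}\sum_j\big((a_j^\dagger)^2+a_j^2+2a_j^\dagger a_j\big).
\]
The tensor $\sum_je_j\otimes e_j$ has norm $\sqrt{2N}$, so \eqref{eq:create} gives $\|(\lambda^2-1)\Pi_p\|=O(p/\sqrt N)$. This proves the first bound. The second bound is trivial for a fixed isometry. We check the other steps in turn.

\medskip\noindent\emph{Queries.}
The commutator is block diagonal in $i$, so fix $i$. By symmetry, assume $u_i=\alpha_z\langle v_i,g\rangle$ is a $\mathsf Z$-entry. Every $\sigma_{z'}$ fixes $u_i$, so $V_i(u_i)$ commutes with $\IZ$.

The remainder $Y=G-\IZ=4D-Y_{\mathsf X}$ does not act on $\alpha$. By Lemmas~\ref{lem:add} and~\ref{lem:mode} with $v=v_i$, it agrees on the range of $\Pi_p$ with $\1\otimes Y_0$, up to a small error. The operator $\1\otimes Y_0$ preserves sectors and acts on neither $\langle v_i,g\rangle$ nor $\alpha$. It therefore commutes with $\Pi_pV_i(u_i)\Pi_p$.

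\medskip\noindent\emph{Copies.}
Split each coordinate of $g$ into its creation and annihilation parts. This gives $P=a^\dagger(w)+P_-$, where
\[
w=\frac1{\sqrt{2N}}\sum_x\ket x\otimes(e_{x,\Re}+\mathrm i\,e_{x,\Im}),\qquad
P_-=\frac1{\sqrt{2N}}\sum_x\ket x\otimes(a_{x,\Re}+\mathrm i\,a_{x,\Im}).
\]
We have $\|P_-\Pi_p\|\le\sqrt{p/N}$ and $\|G\Pi_p\|\le2p^2$, so $P_-$ contributes a small error.

The prefix register of $w$ is maximally mixed. By Lemma~\ref{lem:add}, $a^\dagger(w)$ commutes with $Y_{\mathsf Z}$, $Y_{\mathsf X}$ and $D$ up to small errors. Since $[\Num,a^\dagger(w)]=a^\dagger(w)$, the claim for $P$ follows from \eqref{eq:G}. The claim for $P^\dagger$ is its adjoint.

\medskip\noindent\emph{Reflections.}
The operator $P^\dagger$ raises degree by at most one, so $\Pi_pPP^\dagger\Pi_p=\Pi_pP\,\Pi_{p+1}P^\dagger\Pi_p$. Apply the previous case twice, at degree $p+1$. The two charges cancel.
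\end{proof}

\section{Keeping the degree low}

\subsection{Smooth programs}

Let $L\ge4$. A query is \emph{$L$-smooth} if the $q$th derivative of each $V_i$ has norm at most $(Lq)^q$, for all $q\ge1$. An \emph{$L$-smooth program} is a sequence of steps in which every query is $L$-smooth, applied to a constant unit vector.

\begin{lem}\label{lem:degree}
Let $\Phi$ be the output of an $L$-smooth program with at most $s\le\sqrt N/4$ steps. If $q\ge1$ is an integer and $p\ge40(sLq)^2$, then $\|(\1-\Pi_p)\Phi\|\le2^{-q}$.
\end{lem}

\begin{proof}
Fix a point $(g,\alpha,\beta)$. For a step $W$, let $\|\nabla^qW\|$ be the norm of the map $\varphi\mapsto(\partial_{j_1}\cdots\partial_{j_q}W\varphi)_{j_1,\dots,j_q}$. For a query this is at most $(Lq)^q$, because each $v_i$ is a unit vector. The steps $P$ and $P^\dagger$ are linear in $g$ and have $\|\nabla W\|\le1$. A reflection is quadratic, with $\|\nabla W\|\le4\lambda$ and $\|\nabla^2W\|\le4$.

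So every step satisfies $\|W\|\le\kappa$ and $\|\nabla^qW\|\le\kappa(Lq)^q$ for all $q\ge1$. The product rule writes $\nabla^q\Phi$ as a sum of at most $s^q$ terms, which gives $\|\nabla^q\Phi\|\le\kappa^s(sLq)^q$.

Each query raises the degree in the signs by at most one. Hence $\Num>p-s$ on $(\1-\Pi_p)\Phi$. By \eqref{eq:norm} and \eqref{eq:grad},
\[
\|(\1-\Pi_p)\Phi\|\le\frac{3(sLq)^q}{(p-s-q)^{q/2}}\le3\cdot6^{-q}\le2^{-q}.\qedhere
\]
\end{proof}

\subsection{Noisy queries are smooth}

For $\theta\in[0,1]$, put $\nu=\sqrt{1-\theta^2}$. The \emph{noisy table} is $y_i=\theta u_i+\nu\xi_i$, where the $\xi_i$ are independent standard Gaussians. The noise is sampled once and is shared by all queries.

\begin{lem}\label{lem:noise}
Let $\theta<1$. Consider a sequence of steps, applied to a constant unit vector, whose queries are arbitrary quantum queries to $y$. Let $\Psi$ be its output. There is an $(8/\nu)$-smooth program with the same sequence of charges whose output $\Phi$ satisfies $\|\Phi\|^2=\E_{g,\alpha,\beta,\xi}\|\Psi\|^2$. The same identity holds after every initial segment.
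\end{lem}

\begin{proof}
For each $i$, add to the workspace a cell $\C\ket\perp\oplus L^2(\mathbb R)$, initialized to $\ket\perp$. Let $\ket{h_u}$ be the square root of the Gaussian density with mean $\theta u$ and variance $\nu^2$. The reflection
\[
K(u)=\1-(\ket\perp-\ket{h_u})(\bra\perp-\bra{h_u})
\]
exchanges $\ket\perp$ and $\ket{h_u}$. Let $\mathcal U_i$ apply $U_i(y_i)$ when cell $i$ holds the position $y_i$, and do nothing when it holds $\perp$. Replace the query by $V_i(u_i)=K(u_i)\,\mathcal U_i\,K(u_i)$, with $K$ acting on cell $i$.

Conjugate the whole program by $\bigotimes_iK(u_i)$. The cells then start in a purification of the noisy table, and they are used only as controls. This proves the identity of norms.

By Plancherel's theorem, $\|\partial_u^qh_u\|^2\le(2q-1)!!/(2\nu)^{2q}\le(q/\nu)^{2q}$. The product rule bounds the $q$th derivative of $K$ by $(4q/\nu)^q$, and that of $V_i$ by $(8q/\nu)^q$.
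\end{proof}

\section{Finishing the proof}

Fix an algorithm as in Theorem~\ref{thm:query}, and set
\[
\delta=\frac1{4\Lambda},\qquad k=2\lceil\Lambda\rceil .
\]
Every parameter introduced below is at most $\Lambda^{O(1)}$, with a universal exponent. Since $N\ge R=\Lambda^{1/c_1}$, we may choose $c_1$ so small that any fixed polynomial in these parameters is $o(R^{1/4})$.

After deferring measurements, the algorithm is a unitary $U(y)$ acting on $\ket\psi^{\otimes t}\ket0$, where $y$ is the table it queries. Let $F=F(\psi,y)$ be its cloning fidelity. A \emph{round} takes a fresh workspace, applies $P$ exactly $t$ times, runs $U(y)$, and applies $P^\dagger$ to the $t+1$ output registers. A round has total charge $-1$, and its output has squared norm $\widetilde F=\lambda^{4t+2}F$. Define
\[
\mu(\theta)=\E\big[\widetilde F^{\,k}\big],
\]
where $y$ is the noisy table with parameter $\theta$. We want to bound $\mu(1)$.

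\subsection{The noisy oracle}

We use fixed-point amplitude amplification.

\begin{fact}[\cite{YLC14}]\label{fact:ylc}
Let $\delta_0,\eps\in(0,1/2)$. There is a sequence of $O(\delta_0^{-1/2}\log(1/\eps))$ phase shifts about a starting vector and about a target subspace, with angles depending only on $\delta_0$ and $\eps$, with the following property. If the starting vector has squared projection at least $\delta_0$ on the subspace, then the final vector has squared projection at least $1-\eps$.
\end{fact}

\begin{prop}\label{prop:noisy}
Fix a constant $C_1$, and let $c_1$ be small enough in terms of it. If $\nu\ge\Lambda^{-C_1}$, then $\mu(\theta)\le\delta^k$.
\end{prop}

\begin{proof}
Suppose $\mu(\theta)>\delta^k$. We build a program in two phases, make it smooth by Lemma~\ref{lem:noise}, and bound its output from both sides.

\medskip\noindent\emph{Step 1: Condition on success.}
The first phase consists of $k$ rounds. Its output $\Phi_1$ has $\|\Phi_1\|^2=\mu(\theta)$. Let $q=k\lceil\log(1/\delta)\rceil+n$, so that $2^{-q}\le\|\Phi_1\|/N$. By Lemma~\ref{lem:degree}, there is an integer $p_1=\Lambda^{O(1)}$ for which $\chi=\Pi_{p_1}\Phi_1$ satisfies
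\begin{equation}\label{eq:chi}
\|\Phi_1-\chi\|\le\|\Phi_1\|/N,\qquad\|G\chi\|\le2p_1^2\,\|\Phi_1\|.
\end{equation}

\medskip\noindent\emph{Step 2: Clone many times.}
Put $k'=100p_1^2$. An \emph{amplified round} is a round in which Fact~\ref{fact:ylc} is applied before the $P^\dagger$ steps, with $\delta_0=\delta/4$ and $\eps=1/(10k')$. The starting vector is $U(y)\ket\psi^{\otimes t}\ket0$. The target subspace is the one in which the output registers hold $\ket\psi^{\otimes(t+1)}$.

Both phase shifts can be built from $U(y)$, its inverse, fixed unitaries, and $O(t+1)$ controlled reflections about $\ket\psi$. We implement these reflections with $PP^\dagger$ in place of $\proj\psi$. An amplified round then has $\Lambda^{O(1)}$ steps and total charge $-1$. Let $\widetilde F_{\mathrm{amp}}$ be the squared norm of its output.

The second phase consists of $k'$ amplified rounds. The output $\Phi_2$ of the whole program satisfies
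\[
\|\Phi_2\|^2=\E\big[\widetilde F^{\,k}\,\widetilde F_{\mathrm{amp}}^{\,k'}\big].
\]
Let $\mathcal E$ be the event that $|\lambda^2-1|\le N^{-1/4}$ and $\widetilde F\ge\delta/2$. On $\mathcal E$ we have $F\ge\delta/4$, and each step is within $2N^{-1/4}$ of its normalized version. So $\widetilde F_{\mathrm{amp}}\ge1-1/(5k')$ on $\mathcal E$, and its $k'$th power is at least $4/5$.

By \eqref{eq:norm} and Cauchy--Schwarz, the complement of $\mathcal E$ contributes at most
\[
(\delta/2)^k+O\big(e^{-\sqrt N/8}\big)\le\mu(\theta)/10
\]
to $\mu(\theta)$. Therefore
\begin{equation}\label{eq:lower}
\|\Phi_2\|^2\ge\tfrac12\|\Phi_1\|^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Apply the conservation law.}
The whole program has $s=\Lambda^{O(1)}$ steps. By Lemma~\ref{lem:degree}, there is $p=\Lambda^{O(1)}$, with $p\ge p_1$, such that every intermediate vector is within $\|\Phi_1\|/N$ of the range of $\Pi_p$. Our choice of $c_1$ gives $s\,\eta(p)=o(1)$.

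Let $\mathcal W$ be the product of the compressed steps $\widetilde W=\Pi_pW\Pi_p$ of the second phase. By Proposition~\ref{prop:cons}, all partial products have norm at most $2$. For each step,
\[
\Pi_pW\Phi=\widetilde W\,\Pi_p\Phi+\Pi_pW(\1-\Pi_p)\Phi .
\]
Summing these errors and using \eqref{eq:chi}, we get
\begin{equation}\label{eq:trunc}
\|\Phi_2-\mathcal W\chi\|\le O(s/N)\,\|\Phi_1\|\le\tfrac1{10}\|\Phi_1\|.
\end{equation}

The second phase has total charge $-k'$. Moving $G$ through it one step at a time, by Proposition~\ref{prop:cons}, gives
\[
\|(G+k')\mathcal W-\mathcal WG\|\le4s\,\eta(p)\le1 .
\]
By Theorem~\ref{thm:up}, $G+k'\succeq k'-1$ on the range of $\Pi_p$. Together with \eqref{eq:chi}, this yields
\[
(k'-1)\,\|\mathcal W\chi\|\le\|(G+k')\mathcal W\chi\|\le2\|G\chi\|+\|\chi\|\le(4p_1^2+1)\,\|\Phi_1\|.
\]
Since $k'=100p_1^2$, we obtain $\|\mathcal W\chi\|\le\|\Phi_1\|/10$. Then \eqref{eq:trunc} gives $\|\Phi_2\|\le\|\Phi_1\|/5$, which contradicts \eqref{eq:lower}.
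\end{proof}

\subsection{Removing the noise}

\begin{lem}\label{lem:poly}
There is a real polynomial $Q$ of degree at most $\ell=\Lambda^{O(1)}$ such that $|\mu-Q|\le\delta^k$ on $[0,1]$.
\end{lem}

\begin{proof}
Put $d=2k(T+2t+1)$. Expand each query as a sum over its $4N$ indices, and each $P$ or $P^\dagger$ as a sum over the $2N$ coordinates of $g$. This writes $\widetilde F^{\,k}$ as a sum of at most $(4N)^d$ terms $M(g)\,h(y_I)$. Here $M$ is a monomial of degree at most $d$, the set $I$ contains at most $d$ indices, and $|h|\le1$.

Fix one term and fix the signs. Write $u_I=Vg$. The rows of $V$ are the vectors $\pm v_i$, so $\|VV^{\mathsf T}-\1\|\le d/\sqrt N$. The vector $y_I$ is a centered Gaussian with covariance
\[
\Sigma_\theta=\1+\theta^2(VV^{\mathsf T}-\1).
\]
Given $y_I$, the vector $g$ is Gaussian with mean $\theta V^{\mathsf T}\Sigma_\theta^{-1}y_I$ and covariance $\1-\theta^2V^{\mathsf T}\Sigma_\theta^{-1}V$. By Wick's formula, $\E[M(g)\mid y_I]$ is a sum of at most $d^d$ products, each of at most $d$ entries of this mean and covariance. All of this holds for every $\theta\in[0,1]$.

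For complex $|\theta|\le2$ we have $\|\Sigma_\theta-\1\|\le1/4$. So the density of $y_I$ and the conditional moment extend analytically to this disc. Their absolute values there are at most
\[
2^de^{-\|y_I\|^2/3}\qquad\text{and}\qquad\big(O(d)\,(1+\|y_I\|)\big)^d,
\]
respectively. Integrate their product against $h$, sum over the terms, and average over the signs. This shows that $\mu$ extends analytically to the disc, with $|\mu|\le2^{O(nd)}$.

By Cauchy's estimate, the Taylor polynomial of degree $\ell$ has error at most $2^{O(nd)-\ell}$ on $[0,1]$. Take $\ell=O(nd)+k\lceil\log(1/\delta)\rceil$, and recall that $n\le\Lambda$.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Take $Q$ and $\ell$ from Lemma~\ref{lem:poly}. For $\theta\le1-1/(4\ell^2)$ we have $\nu\ge1/(2\ell)$, so Proposition~\ref{prop:noisy} gives $|Q(\theta)|\le2\delta^k$.

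Let $Q_*=\max_{[0,1]}|Q|$. Markov's inequality for polynomials gives $|Q'|\le2\ell^2Q_*$ on $[0,1]$. Hence $Q_*\le2\delta^k+Q_*/2$, and so $\mu(1)\le5\delta^k$. For the exact oracle this implies
\[
\Pr\big[\widetilde F\ge2\delta\big]\le5\cdot2^{-k}.
\]
If $F\ge1/\Lambda=4\delta$ and $|\lambda^2-1|\le N^{-1/4}$, then $\widetilde F\ge2\delta$. By \eqref{eq:norm},
\[
\Pr[F\ge1/\Lambda]\le5\cdot4^{-\Lambda}+2e^{-\sqrt N/4}\le2^{-\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=\lfloor\gamma n\rfloor$. Let $\Or$ be the masked oracle with each real entry clipped to $[-n,n]$ and rounded to $3n$ binary places.

With probability $1-2^{-\Omega(n)}$, Fact~\ref{fact:cls} holds and every value of $|f|$ and $|\widehat f|$ lies in $[2^{-n},n]$. Rounding then changes each conditional state by $O(2^{-2n})$. The projectors $M_{\mathsf B,j}$ are block diagonal, so they change by $O(2^{-2n})$ in operator norm. Proposition~\ref{prop:cert} now gives the first item, with $C=1/\gamma$. It also gives the second, because its circuit has $O(n)$ repetitions, each of which can be compiled to error $2^{-2n}$ with $\poly(n)$ gates.

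A query to the rounded oracle is simulated by two queries to the exact one. Let $c=c_1\gamma/3$. There are at most $2^{O(n^22^{cn})}\le2^{\Lambda/2}$ circuits of size at most $2^{cn}$, including the choice of $t$. By Theorem~\ref{thm:query} and a union bound, except with probability $2^{-\Lambda/2}$, all of them have cloning fidelity less than $1/\Lambda\le2^{-cn}$.

All three items therefore hold with probability $1-2^{-\Omega(n)}$ over $(f,\alpha,\beta)$. Since $\ket\psi=f/\|f\|_2$ is Haar-random, all but a $2^{-\Omega(n)}$ fraction of states admit such an oracle.
\end{proof}

\begin{thebibliography}{BHNZ25}\small

\bibitem[Aar09]{Aar09} S. Aaronson. Quantum copy-protection and quantum money. In \emph{CCC}, 2009.

\bibitem[AC12]{AC12} S. Aaronson and P. Christiano. Quantum money from hidden subspaces. In \emph{STOC}, 2012.

\bibitem[AG25]{AG25} P. Ananth and E. Goldin. Less is more: on copy complexity in quantum cryptography. Preprint, 2025.

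\bibitem[AK07]{AK07} S. Aaronson and G. Kuperberg. Quantum versus classical proofs and advice. \emph{Theory of Computing}, 3, 2007.

\bibitem[BBC+01]{BBC01} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4), 2001.

\bibitem[BHNZ25]{BHNZ25} J. Bostanci, J. Haferkamp, C. Nirkhe, and M. Zhandry. Separating QMA from QCMA with a classical oracle. Preprint, 2025.

\bibitem[CB26]{CB26} Y. Cao and G. Bai. Sharp transitions of copy complexity in local certification of typical pure states. arXiv:2611.34742, 2026.

\bibitem[CCHY26]{CCHY26} A. \c Cakan, K.-M. Chung, W.-H. Hung, and T.-Y. Yang. Separating ClonableQMA and QCMA relative to a classical oracle. arXiv:2610.06740, 2026.

\bibitem[CGK+25]{CGK25} A. \c Cakan, V. Goyal, F. Kitagawa, R. Nishimaki, and T. Yamakawa. Multi-copy security in unclonable cryptography. Preprint, 2025.

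\bibitem[CGLQ20]{CGLQ20} K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In \emph{FOCS}, 2020.

\bibitem[CLS26]{CLS26} A. Coladangelo, J. Li, and J. Slote. Robust quantum state certification and uncertainty principles for total influence. arXiv:2607.27184, 2026.

\bibitem[CLSW26]{CLSW26} A. Coladangelo, J. Li, J. Slote, and E. Wu. The power of two bases: robust and copy-optimal certification of nearly all quantum states with few-qubit measurements. In \emph{STOC}, 2026. arXiv:2602.11616.

\bibitem[DLH+26]{DLH26} Z. Du, J. Liu, E. X. Huber, Z.-W. Liu, and X. Ma. Certifying localizable quantum properties with constant sample complexity. \emph{Phys. Rev. X}, 16:041027, 2026.

\bibitem[GHO26]{GHO26} M. Gupta, W. He, and R. O'Donnell. Few single-qubit measurements suffice to certify any quantum state. In \emph{STOC}, 2026. arXiv:2506.11355.

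\bibitem[GLLZ21]{GLLZ21} S. Guo, Q. Li, Q. Liu, and J. Zhang. Unifying presampling via concentration bounds. In \emph{TCC}, 2021.

\bibitem[Gro00]{Gro00} L. K. Grover. Synthesis of quantum superpositions by quantum computation. \emph{Phys. Rev. Lett.}, 85:1334, 2000.

\bibitem[HPS25]{HPS25} H.-Y. Huang, J. Preskill, and M. Soleimanifar. Certifying almost all quantum states with few single-qubit measurements. \emph{Nature Physics}, 21:1834--1841, 2025.

\bibitem[Jan97]{Jan97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem[MS10]{MS10} M. Mosca and D. Stebila. Quantum coins. \emph{Contemporary Mathematics}, 523, 2010.

\bibitem[Ope26]{Ope26} OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, 2026.

\bibitem[YLC14]{YLC14} T. J. Yoder, G. H. Low, and I. L. Chuang. Fixed-point quantum search with an optimal number of queries. \emph{Phys. Rev. Lett.}, 113:210501, 2014.

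\bibitem[Zha19]{Zha19} M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In \emph{CRYPTO}, 2019.

\end{thebibliography}
\end{document}
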